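# Adaptive Boundary Control of Semilinear Hyperbolic Systems with an Unknown Lipschitz Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers for Aw–Rascle–Zhang (ARZ) traffic usually represent the unknown driver response by a coefficient of a linear model. This paper lets the entire response law be unknown. We consider $n+m$ semilinear hyperbolic systems with known constant speeds, a known linear reflection at the inlet, and actuation at the outlet. The source is an unknown time-invariant function, Lipschitz in state and position, that vanishes at the equilibrium. We prove that deterministic feedback can globally stabilize such uncertainty of every size if and only if, for each downstream speed, the corresponding rows of the reflection matrix are linearly independent. Under this condition one obtains any exponential rate, an overshoot independent of that rate, and a linear gain from disturbances and sensor noise. Finitely many point detectors suffice, and two suffice for a spatially uniform source. With exact full-state measurement, the state can be reduced by any factor in any time exceeding twice the round-trip time. This threshold is optimal for $2\times2$ systems. The controller uses very short probing pulses and is not claimed to be computationally efficient.

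## 1. Introduction

The ARZ model (Aw and Rascle, 2000; Zhang, 2002) describes congested traffic by two waves traveling in opposite directions. They are coupled by the inlet boundary condition and by the drivers' acceleration law. When this law is known, backstepping stabilizes the linearized model (Yu and Krstic, 2019). Unknown coefficients of linear hyperbolic systems can be estimated online (Anfinsen and Aamo, 2019), and neural operators can supply the resulting gains (Lamarque et al., 2025). Lyu et al. (2025) combine these tools for linearized ARZ traffic with an unknown relaxation time, and obtain asymptotic regulation from full-state measurement. Their motivation is that driver behavior is hard to calibrate. This raises a more basic question: can boundary feedback succeed when even the form of the acceleration law is unknown?

For a *known* globally Lipschitz source, global stabilization of $2\times2$ systems is due to Strecker and Aamo (2017); see also Strecker et al. (2021). The closest adaptive result we know is that of Krstic (2026), who stabilizes a scalar transport equation with an unknown Volterra series, locally and asymptotically. A global nonparametric result faces a real obstacle. Xie and Guo (2000) showed that a scalar discrete-time plant with an unknown Lipschitz nonlinearity can be stabilized only below the Lipschitz constant $3/2+\sqrt2$. Sampled-data feedback also has a finite limit (Xue and Guo, 2002). In both cases the state enters unexplored territory before the controller can react. Boundary control has a transport delay, so one might expect a finite limit here too.

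We show that the inlet reflection decides whether such a limit exists. For the semilinear class defined in Section 2, the contributions are the following.

- Under a rank condition on the reflection, there is no limit. Every Lipschitz class is globally exponentially stabilizable, robustly to noise, from finitely many detectors (Theorem 1). With exact full-state measurement and no disturbance, no bound on the Lipschitz constant is needed (Corollary 1).
- If the condition fails, a fixed Lipschitz class defeats every deterministic controller, even with exact full-state measurement (Theorem 2).
- For $2\times2$ systems with nonzero reflection and full-state measurement, the infimal time for an arbitrarily strong reduction of the state is exactly two round trips (Theorems 1 and 3). One round trip suffices for a known source.

The idea is that a tall, narrow pulse travels along its characteristic while barely affecting the rest of the solution. Pulses of all families can be made to meet at one point. There they realize a prescribed state and reveal the source at that state. The controller thus explores large states before the bulk of the solution reaches them.

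Several ingredients have antecedents. The propagation of concentrated waves was studied by Rauch and Reed (1987), and interacting waves are used for identification by Kurylev et al. (2018). Finite families of candidate models are classical in switching control (Fu and Barmish, 1986). Lemmas 2 and 3 use the standard exchange of the roles of $x$ and $t$ (Li, 2010). Theorem 2 borrows from Xie and Guo the idea of fixing the nonlinearity only as new states are visited.

## 2. Traffic Model and Nominal Control Design

With density $\rho$, speed $\nu$ and road position $X$, the ARZ model is
$$
\partial_t\rho+\partial_X(\rho\nu)=0,\qquad (\partial_t+\nu\partial_X)(\nu+p(\rho))=F. \tag{1}
$$
The usual acceleration law is $F=(V_e(\rho)-\nu)/\tau$. Linearization at a congested equilibrium with constant inflow $q^*$ leads to the plant of Lyu et al. (2025):
$$
u_t+\lambda u_x=0,\quad v_t-\mu v_x=c(x)u,\quad u(0,t)=rv(0,t),\quad v(1,t)=U(t),\qquad r\ne0. \tag{2}
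$$

For the pressure $p(\rho)=-k_0/\rho$, model (1) is exactly semilinear in vehicle coordinates (cf. Aw et al., 2002). Label vehicles by their entry time $\sigma$ and put $s=1/\rho$. Then $s_t+\nu_\sigma/q^*=0$ and $(\nu-k_0s)_t=F$. Fix $t_c>0$ and set $x=(t-\sigma)/t_c$, $v=\nu-\nu^*$ and $u=v-k_0(s-s^*)$. This gives
$$
u_t+\lambda u_x=F,\qquad v_t-\mu v_x=F,\qquad u(0,t)=rv(0,t), \tag{3}
$$
with $\lambda=1/t_c$, $\mu=(k_0/q^*-1)/t_c$ and $r=1-k_0/q^*$. Congestion means $k_0>q^*$, so $\mu>0$ and $r\ne0$. Here the input $v(1,t)$ sets the speed of the vehicles that entered $t_c$ time units earlier.

Both examples are cases of
$$
z_t+\Lambda z_x=f(x,z)+d(x,t),\qquad u(0,t)=Qv(0,t),\qquad v(1,t)=U(t), \tag{4}
$$
where $x\in[0,1]$, $z=(u,v)\in\mathbb R^n\times\mathbb R^m$ and $n,m\ge1$. The constant matrices $\Lambda$ and $Q$ are known. The matrix $\Lambda$ is diagonal, with $n$ positive entries followed by $m$ negative ones. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for its supremum over $[0,1]$.

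The unknown source belongs to the class $\mathcal F(\bar c)$ defined by
$$
f(x,0)=0,\quad |f(x,z)-f(x,z')|\le\bar c|z-z'|,\quad |f(x,z)-f(x',z)|\le\bar c|z||x-x'|. \tag{5}
$$
This class is invariant under the scaling $f\mapsto f(x,Sz)/S$, $S>0$. We put $|f|_a=\sup\{|f(x,z)|:x\in[0,1],\ |z|\le a\}$.

Group the components of $z$ into families $z_k$ with pairwise distinct speeds $\lambda_k$. Let $\mathcal K^+$ and $\mathcal K^-$ index the positive and negative speeds, and define
$$
D_k=1/|\lambda_k|,\qquad D_\pm=\max_{k\in\mathcal K^\pm}D_k,\qquad T=D_++D_-.
$$
We call $T$ the round-trip time. For $k\in\mathcal K^+$, let $Q_k$ consist of the rows of $Q$ belonging to $z_k$. The *reflection condition* is
$$
Q_k\text{ has full row rank for every }k\in\mathcal K^+. \tag{RC}
$$
If the positive entries of $\Lambda$ are distinct, (RC) says that $Q$ has no zero row. For (2) and (3) it says $r\ne0$.

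All data are Borel and bounded on bounded time intervals. A solution satisfies (4) in integrated form along every characteristic, with $z(\cdot,0)=z_0$ on $[0,1]$ and the boundary conditions imposed for $t>0$. For a given input, Picard iteration gives a unique such solution (see Bressan, 2000, Ch. 3, for this notion).

The controller receives a measurement $y$ of $z$, either on $[0,1]$ or at finitely many points. The number $\delta$ bounds both $|d|$ and $|y-z|$, and the controller need not know it. A *controller* is any deterministic rule that assigns $U(t)$ from the measurements on $[0,t]$. We require only that, for each plant in the class and each initial state, the closed loop has exactly one bounded solution on each interval $[0,t]$.

Constants denoted by $C$, $C_i$ and $\Gamma$ depend only on $\Lambda$, $Q$ and $\bar c$.

We label the $k$-characteristic through $(x,t)$ by the time at which its line meets $x=0$:
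$$
\sigma_k(x,t)=t-x/\lambda_k .
$$
An input, extended by zero, is described in these labels by $W=(W_k)_{k\in\mathcal K^-}$, where $W_k(\sigma)=U_k(\sigma-D_k)$.

**Lemma 1** *(Localization of input differences).* Let $z,z'$ solve (4) with the same $f\in\mathcal F(\bar c)$ on an interval $[0,t']$, $t'\le3T$. Put $\omega=|W-W'|$ and $B=\|z_0-z_0'\|+\sup|d-d'|+\|\omega\|_{L^1}$. There is $\Gamma\ge1$ such that
$$
|z_k-z_k'|(x,t)\le\Gamma\big(\omega(\sigma_k(x,t))+B\big), \tag{6}
$$
$$
\sup|z-z'|\le\Gamma\big(\|z_0-z_0'\|+\sup|U-U'|+\sup|d-d'|\big). \tag{7}
$$

**Proof.** Let $e_k=e^{-\bar ct}|z_k-z_k'|$. Along a $k$-characteristic,
$$
\dot e_k\le\bar c\sum_{l\ne k}e_l+B .
$$
Put $q=\max(1,|Q|)$, with $q_k=1$ on $\mathcal K^-$ and $q_k=q$ on $\mathcal K^+$. Let $\phi(t)$ be the supremum of $(e_k-q_k\omega(\sigma_k))_+$ over all families, positions and times up to $t$.

For $l\ne k$, the label $\sigma_l$ changes along a $k$-characteristic at the constant rate $1-\lambda_k/\lambda_l\ne0$. Hence, along that characteristic,
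$$
\int\omega(\sigma_l)\,dt\le C\|\omega\|_{L^1}. \tag{8}
$$
So up to time $t$, $e_k$ increases along it by at most $I(t)=CB+C\int_0^t\phi$.

For $k\in\mathcal K^-$, the starting value is at most $B$ or $\omega(\sigma_k)$. Thus $e_k\le\omega(\sigma_k)+B+I(t)$. For $k\in\mathcal K^+$, the characteristic starts at time zero or at a point $(0,\sigma)$, where all labels equal $\sigma$. Its starting value is therefore at most $q(\omega(\sigma_k)+B+I(t))$.

It follows that $\phi\le(q+1)(B+I)$, and Gronwall's inequality gives (6). Since $\|\omega\|_{L^1}\le C\sup|U-U'|$, we obtain (7) after enlarging $\Gamma$. ∎

We will repeatedly regard a solution $\zeta$ of an undisturbed model with source $\varphi$ as a solution of the true plant with disturbance $(\varphi-f)(x,\zeta)$.

**Lemma 2** *(Nominal steering).* Let $Q$ be arbitrary. For every $\varphi\in\mathcal F(\bar c)$ and every $z_0$, some input gives a solution $z^*$ of (4), with source $\varphi$ and $d=0$, such that $z^*(\cdot,t)=0$ for $t>T$ and $\sup|z^*|\le C\|z_0\|$.

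**Proof.** Let $\zeta$ be the solution with zero input. Set $b(t)=\zeta(0,t)$ for $t\le D_-$ and $b(t)=0$ afterwards. On $[0,1]\times[0,\infty)$, solve the equation with $x$ as the evolution variable and with data $z^*(0,t)=b(t)$ and $u^*(x,0)=u_0(x)$.

Followed toward smaller $x$, every characteristic reaches a point where its component is prescribed. This is a Lipschitz Volterra system in $x$. It has a unique bounded solution, and
$$
|z^*|\le e^{\bar cT}\max(\sup|b|,\|z_0\|)\le C\|z_0\|.
$$
Characteristics followed toward smaller $x$ cannot leave either of the regions $\{t+xD_-\le D_-\}$ and $\{t-xD_+>D_-\}$. By uniqueness, $z^*=\zeta$ in the first region and $z^*=0$ in the second. Thus $z^*(\cdot,0)=z_0$, and $z^*$ vanishes for $t>T$. The trace $b$ satisfies the inlet condition, so the required input is $v^*(1,\cdot)$. ∎

We enlarge $\Gamma$ to bound the constant in Lemma 2 as well, and keep it fixed from now on.

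**Lemma 3** *(Nominal observation).* Suppose $U=0$ on $(0,2T]$, and put $S=\Gamma e^{\bar cT}\sup_{[0,2T]}|y(1,\cdot)|$. For each $\varphi\in\mathcal F(\bar c)$, this record determines a profile $\zeta_0^\varphi$ with
$$
\|\zeta_0^\varphi\|\le S,\qquad \|z(\cdot,2T)-\zeta_0^\varphi\|\le C_0(\delta+|f-\varphi|_S), \tag{9}
$$
where $C_0\ge1$.

**Proof.** Characteristics followed toward $x=1$ stay in the triangle $\{|t-T|\le Tx\}$, which contains $[0,1]\times\{T\}$. Solve the model $\varphi$ there with the data $y(1,\cdot)$ at $x=1$. By Gronwall's inequality in $x$, the solution is bounded by $S/\Gamma$ and differs from $z$ by at most $C(\delta+|f-\varphi|_S)$. Starting from its profile at time $T$, run the model with zero input until time $2T$. Estimate (7) gives (9). ∎

## 3. Pulse Identifier for the Unknown Source

Assume (RC), and fix right inverses $Q_k^\dagger$ of the matrices $Q_k$. Let $\kappa\in(0,T/2]$ and $\varepsilon\in(0,1]$, and set
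$$
t_1=T+\kappa,\qquad R=\Gamma^2,\qquad A=e^{2\bar cT}R\max\big(1,\max_k|Q_k^\dagger|\big).
$$
The constants $C$ below do not depend on $\kappa$ or $\varepsilon$. The following choices are made offline, in this order.

1. **Candidates.** Choose $\varphi^1,\dots,\varphi^N\in\mathcal F(\bar c)$ such that every $f\in\mathcal F(\bar c)$ satisfies $|f-\varphi^i|_A\le\varepsilon$ for some $i$. This is possible by the Arzelà–Ascoli theorem.
2. **Targets.** Choose a finite $\varepsilon$-dense set of points $(x_p,z^p)$ in $[0,1]\times\{|z|\le R\}$, with all $x_p>0$.
3. **Events.** To each pair $e=(i,p)$ assign a time $t_e\in(T+\kappa/3,T+2\kappa/3)$, so that the numbers $t_e-x_p/\lambda_k$ are distinct for distinct $(e,k)$. For a fixed event they are distinct because $x_p>0$. The other requirements exclude only finitely many hyperplanes.
4. **Windows.** Let $I_{e,k}$ be the closed interval with center $t_e-x_p/\lambda_k$ and radius $w$. Take $0<w<\kappa/3$ so small that these intervals are disjoint and their union $E$ has measure at most $\varepsilon$.
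5. **Detector spacing.** Choose $\eta>0$ with $\eta\le\varepsilon$, $\eta<\min_px_p$ and $2T\eta\le w$.

If $f$ is known to be independent of $x$, choose the candidates in that subclass. In that case take all $x_p=1$, with the $z^p$ being $\varepsilon$-dense in $\{|z|\le R\}$.

In this section the state is normalized. We suppose that at time zero the controller holds one profile $\zeta_0^i$ for each candidate, with $\|\zeta_0^i\|\le1$. Let $\zeta^i$ be the solution of the undisturbed model $\varphi^i$ on $[0,t_1]$, starting from $\zeta^i_0$ with zero input. Then $|\zeta^i|\le\Gamma$.

Along a $k$-characteristic, consider the *frozen equation*
$$
\lambda_k\frac{da}{dx}=\varphi_k^i\big(x,\zeta^i[a]\big), \tag{10}
$$
where $\zeta^i[a]$ is the value of $\zeta^i$ on the characteristic with its $k$-th block replaced by $a$. This ordinary differential equation can be solved in either direction. Its solutions satisfy $|a(x)|\le e^{\bar cT}\max(|a(x')|,\Gamma)$.

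We now define the probing input. Put $W=0$ outside $E$. For $e=(i,p)$ and $\sigma\in I_{e,k}$, let $a$ solve (10) on the $k$-characteristic with label $\sigma$, with $a(x_p)=z_k^p$.

- If $k\in\mathcal K^-$, solve up to $x=1$. Put $W_k(\sigma)=a(1)$ and $W_l(\sigma)=0$ for $l\ne k$.
- If $k\in\mathcal K^+$, solve down to $x=0$ and put $b=Q_k^\dagger a(0)$. For each $l\in\mathcal K^-$, solve the frozen equation on the $l$-characteristic with label $\sigma$, starting from $b_l$ at $x=0$. Let $W_l(\sigma)$ be its value at $x=1$.

All characteristic segments used here lie in $0<t<t_1$, and all frozen solutions used are bounded by $A$. The input $U_l(t)=W_l(t+D_l)$ is therefore supported in $(0,t_1)$ and satisfies $|U|\le A$. It is Borel and is determined at time zero. Note also that
$$
E\subset(0,t_1+D_-). \tag{11}
$$

The next two lemmas assume that
$$
\delta\le\varepsilon\eta,\qquad \|z(\cdot,0)-\zeta_0^i\|\le C_0\big(\delta+|f-\varphi^i|_1\big)\quad\text{for all }i. \tag{12}
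$$

**Lemma 4** *(Every target is reached).* Assume (12), and let $|f-\varphi^i|_A\le\varepsilon$. Then, for every event $e=(i,p)$ of this candidate,
$$
|z(x_p,t)-z^p|\le C\varepsilon\qquad\text{whenever }|t-t_e|\le w.
$$

**Proof.** The function $\zeta^i$ solves the true plant with zero input and a disturbance of size at most $\varepsilon$. By (6) and (12), on $[0,t_1]$,
$$
|z_l-\zeta_l^i|\le\Gamma A\,\mathbf 1_E(\sigma_l)+C\varepsilon .
$$
As in (8), the integral of $\sum_{l\ne k}|z_l-\zeta_l^i|$ along any $k$-characteristic is then at most $C\varepsilon$.

If $a$ solves (10) and $|a|\le A$, then
$$
|f_k(x,z)+d_k-\varphi_k^i(x,\zeta^i[a])|\le\bar c|z_k-a|+\bar c\sum_{l\ne k}|z_l-\zeta_l^i|+2\varepsilon .
$$
Gronwall's inequality gives, along the characteristic,
$$
|z_k-a|\le C\big(|z_k-a|_{\rm entry}+\varepsilon\big). \tag{13}
$$

Let $|t-t_e|\le w$ and fix a family $k$. Its label $\sigma$ at $(x_p,t)$ belongs to $I_{e,k}$. If $k\in\mathcal K^-$, the entry error in (13) is zero by construction.

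If $k\in\mathcal K^+$, first apply (13) to each negative family with label $\sigma$. This gives $|v(0,\sigma)-b|\le C\varepsilon$. Since $Q_kb=a(0)$, the entry error of family $k$ is at most $C\varepsilon$.

In both cases, (13) and $a(x_p)=z_k^p$ prove the claim. ∎

The controller does not know which candidate is accurate, but it can see which events came close to their targets. For each $p$, it selects the event $e=(i,p)$ that minimizes $\sup_{|t-t_e|\le w}|y(x_p,t)-z^p|$. From that event it forms the vector $F^p$ with blocks
$$
F_k^p=\frac{\lambda_k}{\eta}\Big(y_k(x_p,t_e)-y_k(x_p-\eta,\,t_e-\eta/\lambda_k)\Big). \tag{14}
$$
At time $t_1$, it selects the index $j$ that minimizes $\max_p|\varphi^j(x_p,z^p)-F^p|$. Ties are resolved by taking the smallest index.

**Lemma 5** *(Identification).* Under (12), $|f-\varphi^j|_R\le C\varepsilon$.

**Proof.** Fix $p$ and let $e$ be the selected event. By Lemma 4, minimality and $\delta\le\varepsilon$, we have $|z(x_p,t)-z^p|\le C\varepsilon$ for $|t-t_e|\le w$. By (7) and (12), $|z|\le C$ on $[0,t_1]$.

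Consider the box $[x_p-\eta,x_p]\times[t_e-T\eta,t_e+T\eta]$. A characteristic through a point of this box meets $x=x_p$ within $2T\eta\le w$ of $t_e$. Its component changes by at most $C\eta$ on the way. Hence $|z-z^p|\le C\varepsilon$ throughout the box.

Up to an error $C\delta/\eta\le C\varepsilon$, the quotient (14) is the average of $f_k(x,z)+d_k$ over a characteristic segment in the box. Therefore
$$
|F^p-f(x_p,z^p)|\le C\varepsilon\qquad\text{for all }p.
$$
Some candidate thus fits all the $F^p$ within $C\varepsilon$, and so does the minimizer $\varphi^j$. Consequently $|f-\varphi^j|\le C\varepsilon$ at every target. The density of the targets and (5) give the claim. ∎

## 4. Stabilization under the Identified Feedback

We now combine the identifier with the nominal steering law.

**Theorem 1** *(Global adaptive stabilization).* Assume (RC) and let $\bar c>0$ be arbitrary. There is $M=M(\Lambda,Q,\bar c)$ with the following property. For every $\theta\in(0,1)$ and every $P$ as specified below, there are a controller and a constant $L$ such that
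$$
\|z(\cdot,t)\|\le M\theta^{\lfloor t/P\rfloor}\|z_0\|+L\delta,\qquad t\ge0, \tag{15}
$$
for all $f\in\mathcal F(\bar c)$, all bounded initial states, and all disturbances and measurement errors bounded by $\delta$.

(a) With full-state measurement, any $P>2T$ is allowed.

(b) With finitely many point detectors, each measuring all components of $z$, any $P>4T$ is allowed. Their number and positions depend only on $\Lambda,Q,\bar c,\theta,P$. For the subclass of sources independent of $x$, two detectors suffice, at $x=1$ and $x=1-\eta$ with $\eta$ small.

Since $v(1,t)=U(t)$, estimate (15) also bounds the input.

**Proof.** Put $t_0=0$ in case (a) and $t_0=2T$ in case (b). Decreasing $P$ only strengthens (15), so we may write $P=t_0+t_2$, with $t_2=2T+2\kappa$ and $\kappa\in(0,T/2]$. The controller repeats a cycle of length $P$. We describe and analyze the first cycle, leaving $\varepsilon$ to be chosen at the end.

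*Step 1: the scale.* In case (a), let $S=\|y(\cdot,0)\|$ and $\zeta_0^\varphi=y(\cdot,0)$ for every $\varphi$. In case (b), apply zero input until $t_0$ and take $S$ and $\zeta_0^\varphi$ from Lemma 3. In both cases (9) holds with $t_0$ in place of $2T$. Using (7), and then (9) with $\varphi=f$, we get
$$
S\le C(\|z_0\|+\delta),\qquad \|z(\cdot,t_0)\|\le S+C_0\delta. \tag{16}
$$

If $S=0$, apply zero input for the rest of the cycle. Otherwise restart the clock at $t_0$ and divide $z,y,U,d$ by $S$. The normalized source $f(x,Sz)/S$ is again in $\mathcal F(\bar c)$. Define $\zeta_0^i=\zeta_0^\varphi/S$, with $\varphi(x,z)=S\varphi^i(x,z/S)$. Then $\|\zeta_0^i\|\le1$, and the second condition in (12) holds in the normalized variables.

*Step 2: the input.* In these variables, apply the probing input on $(0,t_1]$ and select $j$ as in Section 3. This uses detectors only at the points $x_p$ and $x_p-\eta$.

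Let $\hat z=\zeta^j$ on $[0,t_1]$. Continue it to $[0,t_2]$ by applying Lemma 2 to the model $\varphi^j$ and the profile $\zeta^j(\cdot,t_1)$. Since $t_2-t_1>T$,
$$
|\hat z|\le\Gamma^2=R,\qquad \hat z(\cdot,t_2)=0 .
$$
On $(t_1,t_2]$, apply $\hat v(1,t)$, or any approximation of it computed at time $t_1$ that satisfies
$$
|U(t)-\hat v(1,t)|\le\varepsilon. \tag{17}
$$
Each piece of the input is fixed before it is applied, so the closed loop is well posed.

In the original variables, $|U|\le(A+1)S$, whether or not the identification succeeds. By (7) and (16),
$$
\sup_{0\le t\le P}\|z(\cdot,t)\|\le M(\|z_0\|+\delta), \tag{18}
$$
where $M\ge1$ is independent of $\varepsilon$ and $\kappa$.

*Step 3: small noise.* Suppose $\delta<\varepsilon\eta S$. Then all of (12) holds in the normalized variables. By Lemma 5, $\hat z$ solves the true plant with a disturbance of size at most $C\varepsilon$. By Lemma 5 and (12), its initial profile is within $C\varepsilon$ of that of $z$.

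The inputs of $z$ and $\hat z$ differ by the probe and by the error in (17). Thus $\omega\le A\mathbf 1_E+\varepsilon$ and $\|\omega\|_{L^1}\le C\varepsilon$. Lemma 1 yields
$$
|z_k(x,t_2)|\le\Gamma A\,\mathbf 1_E(\sigma_k(x,t_2))+C\varepsilon .
$$
Every label at time $t_2$ is at least $t_2-D_+=t_1+D_-+\kappa$. By (11), the indicator vanishes: all pulses have left the domain. In the original variables, this and (16) give
$$
\|z(\cdot,P)\|\le C\varepsilon S\le C_1\varepsilon(\|z_0\|+\delta).
$$

*Step 4: large noise.* Otherwise $S\le\delta/(\varepsilon\eta)$. By (7) and (16),
$$
\|z(\cdot,P)\|\le\Gamma\big((A+2)S+(C_0+1)\delta\big)\le\frac{C\delta}{\varepsilon\eta}.
$$

Now take $\varepsilon=\min(1,\theta/C_1)$. In both cases,
$$
\|z(\cdot,P)\|\le\theta\|z_0\|+L_0\delta \tag{19}
$$
for a constant $L_0$ fixed by the design. Iterating (19) and applying (18) within each cycle proves (15), with $L=M(1+L_0/(1-\theta))$. ∎

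Tolerance (17) shows that the steering computation may be replaced by a surrogate, such as a neural operator, provided that it attains this uniform accuracy on normalized data. Such an error creates no residual set.

**Corollary 1** *(No prior bound).* Assume (RC), full-state measurement and $\delta=0$. There is one controller, depending only on $\Lambda$ and $Q$, such that for all $\bar c,\gamma>0$ and all $f\in\mathcal F(\bar c)$,
$$
\|z(\cdot,t)\|\le C_{\bar c,\gamma}\,e^{-\gamma t}\|z_0\|.
$$

**Proof.** Let $M_i$ be the constant of Theorem 1 for the class $\mathcal F(i)$. In cycle $i=1,2,\dots$, use the design for that class with $P=3T$ and $\theta=1/((i+1)M_{i+1})$. Let $a_i$ be the norm of the state at the start of cycle $i$.

In each of the finitely many cycles with $i<\bar c$, the input is bounded by a fixed multiple of $a_i$. By (7), so is the state. For $i\ge\bar c$, estimates (18) and (19) bound the state throughout cycle $i+1$ by $M_{i+1}a_{i+1}\le a_i/(i+1)$. The decay is therefore factorial in the number of cycles. ∎

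**Corollary 2** *(Bounded operating range).* Assume (RC), and suppose that (5) holds only for states in $\{|z|\le R_0\}$. Then (15) still holds whenever $M\|z_0\|+L\delta\le R_0$.

**Proof.** Let $\pi$ clip each component to $[-R_0,R_0]$. Then $f(x,\pi z)$ belongs to $\mathcal F(\bar c)$. By (15), the closed-loop solution for this source stays where $\pi z=z$. ∎

Theorem 1 applies to (2) whenever $|c|,|c'|\le\bar c$. Corollary 2 applies to (3) on a range of positive speeds and spacings. There the whole acceleration law may be unknown, provided that it satisfies (5) on that range about the known equilibrium.

## 5. Limits of Adaptive Boundary Feedback

We first show that (RC) is necessary.

**Theorem 2** *(Impossibility without the reflection condition).* Suppose that (RC) fails. There are $\bar c_0<\infty$ and a profile $z^\circ$, depending only on $\Lambda$ and $Q$, with the following property. For every controller for $\mathcal F(\bar c_0)$ and every $a>0$, some $f\in\mathcal F(\bar c_0)$ makes the closed-loop solution starting from $az^\circ$ unbounded. This holds with full-state measurement and $\delta=0$.

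**Proof.** *Step 1: a family of plants.* Choose $k\in\mathcal K^+$, a row vector $\ell$ with $\ell Q_k=0$, and a column vector $\ell'$ with $\ell\ell'=1$. Put $\alpha=\ell z_k$ and $\lambda=\lambda_k$. Then $\alpha(0,t)=0$ for $t>0$, whatever the input. Let $\beta$ be one scalar component of $v$, with speed $-\mu$ and input $U_\beta$. Define
$$
D=\frac1\mu,\quad T_0=\frac1\lambda+\frac1\mu,\quad H=\min\Big(\frac D4,\frac{T_0}8\Big),\quad c_1=\frac{H^3}{32T_0^2},\quad J=\Big\lceil\frac{2T_0}H\Big\rceil .
$$
Fix $G$ such that $Gc_1/(8T_0)>8^{J+1}$, and let $\chi(\xi)=\big(\min(\xi,\tfrac14-\xi)\big)_+$.

For a $1$-Lipschitz function $g$ with $g(0)=0$, give $z_k$ and $\beta$ the respective sources
$$
G\lambda(\tfrac14-x)_+|\beta|\,\ell'\qquad\text{and}\qquad\mu\chi(x-\tfrac12)\,g(\alpha).
$$
All other sources are zero. These plants lie in one class $\mathcal F(\bar c_0)$. Let $z^\circ$ vanish except for its component $\beta=\mathbf 1_{[1/4,1/2]}$.

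For $t>0$, put $Z(t)=\alpha(\frac12,t)$ and $V(t)=\beta(\frac12,t)$. For $t\le0$, put $Z=0$ and $V=a\mathbf 1_{[-D/4,0]}$. Integration along characteristics gives
$$
Z(t)=\frac G{T_0^2}\int_{t-T_0/2}^{t-T_0/4}\big(t-\tfrac{T_0}4-s\big)|V(s)|\,ds, \tag{20}
$$
$$
V(t)=U_\beta(t-\tfrac D2)+\int_0^{1/4}\chi(\xi)\,g\big(Z(t-T_0\xi)\big)\,d\xi,\qquad t>0, \tag{21}
$$
where $U_\beta$ is zero at nonpositive times. In particular, $Z$ is continuous and nonnegative.

For $x\ge\frac12$ we have $\alpha(x,t)=Z(t-(x-\frac12)/\lambda)$. Uniqueness of the closed loop therefore gives the following fact.

(U) If $g=g'$ on $(-\infty,b]$ and the solution for $g$ has $Z\le b$ up to time $s$, then the two closed loops, including their inputs, agree up to time $s$.

*Step 2: two properties of (20).* Since $H\le T_0/8$,
$$
Z(s+T_0/2)\ge\frac G{8T_0}\int_s^{s+H}|V|. \tag{22}
$$
Moreover,
$$
Z(t)\ge8b\quad\Longrightarrow\quad Z\ge2b\ \text{ on }[t,t+\tfrac H4]\text{ or on }[t-\tfrac H4,t]. \tag{23}
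$$
To prove (23), split the integral (20) according to whether the weight $t-T_0/4-s$ is at most $T_0/8$ or larger. One part contributes at least $4b$. Increasing $t$ by at most $T_0/8$ keeps the first part inside the integration range and increases its weights. Decreasing $t$ by at most $T_0/16$ keeps the second part inside the range and at most halves its weights. As $H/4\le T_0/32$, (23) follows.

*Step 3: the induction.* Call a triple $(g,s,b)$, with $b>0$, *active* if:

- $g$ is affine with slope $1$ or $-1$ on $[b,\infty)$;
- the closed loop for $g$ has $Z\le b$ on $(-\infty,s]$;
- it also satisfies $\int_s^{s+H}|V|\ge c_1b$.

The triple $(\mathrm{id},-H,aH/c_1)$ is active. We show that every active triple $(g,s,b)$ yields another one, with a level $b'\ge8b$ and a function equal to $g$ on $(-\infty,b']$.

By (22), $Z(s+T_0/2)>8^{J+1}b$. The first times at which $Z$ reaches $8b,8^2b,\dots,8^{J+1}b$ thus lie in $[s,s+T_0/2]$. Two consecutive ones differ by at most $T_0/(2J)\le H/4$. Let $b'$ be the lower of the two corresponding levels, and let $s'>0$ be the time at which it is first reached.

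Then $Z\le b'$ up to $s'$, and $Z$ reaches $8b'$ by time $s'+H/4$. By (23), $Z\ge2b'$ on an interval of length $H/4$. This interval must lie in $[s',s'+H/2]$.

Let $g'$ be the continuous function that equals $g$ on $(-\infty,b']$ and has the opposite slope beyond $b'$. Denote its closed-loop signals by $V'$ and $Z'$. By (U), the two closed loops agree up to $s'$. By (20), $Z=Z'$ up to $s'+T_0/4$. The input terms in (21) agree up to $s'+D/2$. Hence, for $t\in[s',s'+H]$,
$$
|V(t)-V'(t)|=2\int_0^{1/4}\chi(\xi)\big(Z(t-T_0\xi)-b'\big)_+\,d\xi .
$$
For $\xi\le H/(2T_0)$ we have $\chi(\xi)=\xi$, and $t-T_0\xi$ covers $[s',s'+H/2]$ as $t$ runs over $[s',s'+H]$. Therefore
$$
\int_{s'}^{s'+H}|V-V'|\ge2\cdot\frac{b'H}4\int_0^{H/(2T_0)}\xi\,d\xi=2c_1b' .
$$
So at least one of $(g,s',b')$ and $(g',s',b')$ is active.

*Step 4: a single plant.* We obtain active triples $(g_i,s_i,b_i)$ with $b_i\uparrow\infty$ and $g_{i+1}=g_i$ on $(-\infty,b_{i+1}]$. The pointwise limit $g_\infty$ is $1$-Lipschitz and equals $g_i$ on $(-\infty,b_i]$.

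Suppose that the signal $Z$ for $g_\infty$ were bounded by some $b_i$. By (U), it would coincide for all time with the signal for $g_i$. That signal exceeds $b_i$ by (22), a contradiction. ∎

The obstruction needs a source that is both unknown and nonlinear. A known source is handled by Lemma 2 for every $Q$. For unknown linear sources in $\mathcal F(\bar c)$, with full-state measurement and $\delta=0$, Lemma 2 and (7) give a finite list of models, one of which halves every state in time $2T$. Keeping each model until it first fails then stabilizes the plant, as in Fu and Barmish (1986).

Finally, the threshold $2T$ in Theorem 1(a) cannot be lowered for $2\times2$ systems, even for the linear traffic plant.

**Theorem 3** *(Two round trips are necessary).* Consider (2), with $T=1/\lambda+1/\mu$, and let $\bar c>0$ and $P<2T$. There are $\theta_0>0$, an initial state of norm one, and two coefficients $c$ whose sources lie in $\mathcal F(\bar c)$, with the following property. For every controller, even with exact full-state measurement, one of the two plants satisfies
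$$
\sup_{t\ge P}\|z(\cdot,t)\|\ge\theta_0 .
$$

**Proof.** Put $D=1/\mu$. Choose $\kappa\in(0,1)$ with $\kappa T\le1/\lambda$ and $(2-\kappa)T\ge P$. Take
$$
c^0=0,\qquad c^1(x)=\bar c\,(x-1+\kappa)_+,\qquad u_0=0,\qquad v_0=\mathbf 1_{(1-\kappa,1]} .
$$
Let $Y^i(t)=u(0,t)$ for the plant $c^i$, extended by zero for $t\le0$. Then $u(x,t)=Y^i(t-x/\lambda)$, and for $t>0$,
$$
Y^i(t)=r\,v^i_{\rm in}(t)+rD\int_0^1c^i(x)\,Y^i(t-xT)\,dx .
$$
Here $v^i_{\rm in}(t)=v_0(\mu t)$ for $t\le D$, and $v^i_{\rm in}(t)=U^i(t-D)$ afterwards.

The integral vanishes for $t\le D$, because $(1-\kappa)T\ge D$. Thus $Y^0=Y^1=r\mathbf 1_{((1-\kappa)D,D]}$ on $(-\infty,D]$. In particular, $u$ vanishes on the support of $c^1$ up to the time $s=(1-\kappa)T$. By uniqueness, the two closed loops have the same input up to $s$. It follows that
$$
Y^1(s+D)-Y^0(s+D)=r^2D\bar c\int_0^{\kappa D/T}\xi\,d\xi=:2\theta_0>0 .
$$
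These values reach $x=1$ at time $s+T=(2-\kappa)T\ge P$. At that time one of the two states has norm at least $\theta_0$. ∎

For $P>2T$ and $\delta=0$, Theorem 1(a) bounds the same supremum by $M\theta$, which can be made arbitrarily small.

## 6. Conclusion

For semilinear hyperbolic systems with known constant speeds and a known linear reflection, deterministic boundary feedback can overcome Lipschitz source uncertainty of every size exactly when (RC) holds. The congested traffic models (2) and (3) satisfy this condition. Their inlet reflection is what lets an outlet actuator test the drivers' response at states the traffic has not yet reached.

These results establish what feedback can achieve, but they do not give a practical algorithm. The candidate list is very large, the pulses are very short, and the noise gain $L$ is correspondingly large. The results also do not cover ARZ models with a genuinely nonlinear pressure, where pulses form shocks. We leave open whether sensors at the two ends of the domain alone can suffice.
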